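\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,bm}

\newcommand{\bomega}{\bm{\omega}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\toP}{\xrightarrow{P}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
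\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the proportional asymptotics of\\ piecewise exponential proportional hazards models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the ridge penalized piecewise exponential model with $n$ subjects and $p$ independent Gaussian covariates, where $p/n$ has a positive limit. Massa showed that the minimum of the penalized negative log-likelihood converges in probability to the saddle value of a function of finitely many variables. We give a short, self-contained proof. We ask whether a random ellipsoid meets a sublevel set of the objective, and show that the ellipsoid may be replaced by a ball. For the ball, the question is settled by one tangent plane of the loss and the law of large numbers for finitely many averages. The proof needs no truncation to compact sets, no exchange of minimum and maximum, no uniform convergence lemma and no calculus of Moreau envelopes. It also gives the limit of the estimator, and the existence and uniqueness of the saddle point.
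\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Proportional hazards regression \cite{Cox} is the usual way to relate censored survival times to covariates. Its piecewise exponential version \cite{Friedman} describes the baseline hazard by a step function with finitely many steps. When the number of covariates $p$ is of the order of the sample size $n$, likelihood estimators for such models overfit \cite{Coolen}, and classical large sample theory no longer describes them.

For Gaussian covariates, exact limits in this regime have been obtained by leave-one-out arguments \cite{ElKaroui}, by approximate message passing \cite{DM}, and from the Convex Gaussian Min-Max Theorem (CGMT) \cite{TOH,TAH,Loureiro}. A recent interpolation method \cite{Bosch} also gives rates, for problems with bounded third and fourth derivatives. Massa \cite{Massa} treated the piecewise exponential model with the CGMT, following \cite{TAH}. That proof restricts a Lagrangian to compact sets, a step justified there informally, and imports from \cite{TAH} an asymptotic exchange of minimum and maximum. It then establishes eight propositions on the loss and its Moreau envelope, and carries the limit through three nested optimizations by means of convexity lemmas.

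Here we prove the two theorems of \cite{Massa} without these steps. We never compute an auxiliary min-max problem. Instead we solve the limiting problem first and take the tangent plane of the loss at its solution. Averaged over the sample, this plane bounds the objective from below for all values of the parameters at once. The solution itself gives the matching upper bound. Averaged over the population, the same two bounds identify the saddle point. The Gaussian comparison that we need is proved in full, in Appendix \ref{app:hit}. Beyond elementary analysis, we take for granted only the law of large numbers, the Gaussian interpolation formula, the separation of convex sets in $\R^n$, and the existence of minimizers of coercive convex functions on a Hilbert space.

Both ingredients of the proof have precedents. Lemma \ref{lem:comp} is a form of Gordon's inequality \cite{Gordon85,Gordon88}, proved by Kahane's method \cite{Kahane}; an interpolation that acts directly on norms, with no inner maximum, appears in \cite{Stojnic16}. Reversing Gordon's bound by duality is an idea of Stojnic \cite{Stojnic13}, and it also underlies the CGMT. Relatives of our Lemma \ref{lem:hit} are the kinematic formulae of Han and Ren \cite{HanRen} and the Wasserstein bound of Montanari and Zhou \cite{MZ}. Convex programs in $L^2$ were introduced in this subject in \cite{MRSY,CMW}. The closest to ours are those of Bellec and Koriyama \cite[Lemma 2.3]{BK}, which has the same constraint, and of Koriyama and Bellec \cite{KB}, which covers the unpenalized Poisson loss. Proposition \ref{prop:limit} adapts their argument. Those two papers use the program to solve the fixed point equations, and leave the convergence of the estimator to theorems proved with the CGMT. Our contribution is to show that the solution of the program, together with Lemma \ref{lem:hit}, proves that convergence directly.

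Section \ref{sec:setting} describes the model and Section \ref{sec:results} states the theorems. Section \ref{sec:proof} proves the main theorem from the two ingredients, and Section \ref{sec:conclusion} concludes. The ingredients are proved in Appendices \ref{app:hit} and \ref{app:limit}, and the second theorem in Appendix \ref{app:rs}.

\section{SETTING}
\label{sec:setting}

A prime denotes transposition. The data are $n$ independent copies of $(\bX,T,\Delta)$, where
\begin{equation}
\label{law}
\bX\sim\mathcal N(\bm 0,\bm I_p),\qquad Y|\bX\sim f_0(\cdot\,|\bX'\bbeta_0),\qquad T=\min\{Y,C\},\qquad \Delta=\bm 1[Y<C].
\end{equation}
Here $f_0$ is an arbitrary conditional density on $(0,\infty)$, and the censoring time $C\ge0$ is independent of $(\bX,Y)$. Put $Z_0:=\bX'\bbeta_0/\|\bbeta_0\|$. We take $\|\bbeta_0\|$ to be fixed, so that the law of $(Z_0,T,\Delta)$ does not depend on $n$; Remark \ref{rem:uniform} removes this convention. If $\bbeta_0=\bm0$, any unit vector may replace $\bbeta_0/\|\bbeta_0\|$.

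Given knots $0\le t_1<\dots<t_{\ell+1}<\infty$, let $\psi_k(t):=\bm 1[t_k<t<t_{k+1}]$ and $\Psi_k(t):=\int_0^t\psi_k(s)\,\rmd s$. For $\bomega\in\R^\ell$, the fitted baseline hazard, its integral and the loss are
\[
\lambda(t|\bomega):=\sum_{k=1}^\ell\psi_k(t)\rme^{\omega_k},\qquad
\Lambda(t|\bomega):=\sum_{k=1}^\ell\Psi_k(t)\rme^{\omega_k},\qquad
g(x,\bomega,T,\Delta):=\Lambda(T|\bomega)\rme^x-\Delta x .
\]
With ridge parameters $\eta,\alpha>0$, the estimator $(\hat\bomega_n,\hat\bbeta_n)$ minimizes the strongly convex function
\begin{equation}
\label{objective}
\mathfrak L_n(\bomega,\bbeta):=\frac1n\sum_{i=1}^n\Big\{g(\bX_i'\bbeta,\bomega,T_i,\Delta_i)-\Delta_i\log\lambda(T_i|\bomega)\Big\}+\frac\eta2\|\bbeta\|^2+\frac\alpha2\|\bomega\|^2 .
\end{equation}

For \eqref{objective} to be finite, uncensored times must lie in $(t_1,t_{\ell+1})$ almost surely, as is implicit in \cite{Massa}. Then $\Delta\log\lambda(T|\bomega)=\Delta\,\bpsi(T)'\bomega$ almost surely, with $0\log0=0$. We also suppose that $P[T>t_1]>0$. Otherwise the loss vanishes identically and both sides of \eqref{main} below are zero.

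\section{TECHNICAL RESULTS}
\label{sec:results}

The limit is expressed through two notions of convex analysis.

\begin{definition}[Moreau envelope and proximal operator]
For convex $f:\R\to\R$ and $\nu\in(0,\infty]$, set
\[
\mathcal M_f(x,\nu):=\inf_{y\in\R}\Big\{f(y)+\frac{(y-x)^2}{2\nu}\Big\}.
\]
For finite $\nu$ the infimum is attained at a single point, written $\prox_f(x,\nu)$.
\end{definition}

Let $Q\sim\mathcal N(0,1)$ be independent of $(Z_0,T,\Delta)$. The main theorem is \cite[Theorem 1]{Massa}.

\begin{theorem}[LIMIT OF THE OPTIMAL VALUE]
\label{thm:main}
Let the data follow \eqref{law} and let $p/n\to\zeta\in(0,\infty)$. Then
\begin{equation}
\label{main}
\min_{\bomega,\bbeta}\mathfrak L_n(\bomega,\bbeta)\ \toP\ \min_{\bomega\in\R^\ell,\,w\in\R,\,v\ge0}\ \sup_{\phi\ge0}\ \inf_{\tau>0}\ \mathcal L(\bomega,w,v,\phi,\tau),
\end{equation}
where, with $\tau/0=\infty$,
\begin{align*}
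\mathcal L(\bomega,w,v,\phi,\tau):={}&\E\Big[\mathcal M_{g(\cdot,\bomega,T,\Delta)}\big(wZ_0+vQ,\tau/\phi\big)-\Delta\log\lambda(T|\bomega)\Big]\\
&+\phi\big(\tau/2-v\sqrt\zeta\big)+\frac\eta2(v^2+w^2)+\frac\alpha2\|\bomega\|^2 .
\end{align*}
The outer minimum is attained, and at the minimizer the supremum is a maximum.
\end{theorem}

The same proof locates the estimator, which gives \cite[Theorem 2]{Massa}.

\begin{theorem}[LIMIT OF THE ESTIMATOR]
\label{thm:rs}
Under the same hypotheses, $\mathcal L$ has exactly one saddle point $(\bomega_\star,w_\star,v_\star,\phi_\star,\tau_\star)$, that is, a point which maximizes it in $\phi$ and minimizes it in the other variables. One has $v_\star,\phi_\star>0$ and
\begin{equation}
\label{conv}
\hat\bomega_n\toP\bomega_\star,\qquad
\hat w_n:=\frac{\bbeta_0'\hat\bbeta_n}{\|\bbeta_0\|}\toP w_\star,\qquad
\hat v_n:=\Big\|\hat\bbeta_n-\hat w_n\frac{\bbeta_0}{\|\bbeta_0\|}\Big\|\toP v_\star .
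\end{equation}
With $\kappa:=\tau/\phi$, the saddle point solves the replica symmetric equations
\begin{gather}
\tau=v\sqrt\zeta,\qquad v^2\zeta=\E\big[(\hat\xi-wZ_0-vQ)^2\big],\label{rs1}\\
w(1+\eta\kappa)=\E[Z_0\hat\xi],\qquad v(1-\zeta+\eta\kappa)=\E[Q\hat\xi],\label{rs2}\\
\omega_k=\frac{\E[\Delta\psi_k(T)]}{\alpha}-W_0\bigg(\frac{\E[\rme^{\hat\xi}\Psi_k(T)]}{\alpha}\,\rme^{\E[\Delta\psi_k(T)]/\alpha}\bigg),\qquad k=1,\dots,\ell,\label{rs3}
\end{gather}
where $W_0$ is the inverse of $z\mapsto z\rme^z$ on $[0,\infty)$ and
\begin{equation}
\label{xi}
\hat\xi=\prox_{g(\cdot,\bomega,T,\Delta)}(wZ_0+vQ,\kappa)
=wZ_0+vQ+\kappa\Delta-W_0\big(\kappa\Lambda(T|\bomega)\rme^{wZ_0+vQ+\kappa\Delta}\big).
\end{equation}
\end{theorem}

Equations \eqref{rs3} and \eqref{xi} correct misprints in equations (21) and (22) of \cite{Massa}. The first of these has $\eta\alpha$ for $\alpha$ and interchanges $\psi_k$ and $\Psi_k$ inside $W_0$. The second has $\tau$ for the factor $\kappa$ in front of $\Lambda$.

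\section{PROOF OF MAIN THEOREM 1}
\label{sec:proof}

\subsection{The two ingredients}

Let $\bG\in\R^{n\times d}$, $\bQ\in\R^n$ and $\bH\in\R^d$ be independent, with i.i.d.\ standard normal entries. The first ingredient compares the ellipsoid $\{\bG\bb:\|\bb\|\le1\}$ with the ball of centre $\bQ$ and radius $\|\bH\|$. The distance to the empty set is $+\infty$.

\begin{lemma}[ELLIPSOID AND BALL]
\label{lem:hit}
For every open set $K\subset\R^n$,
\begin{equation}
\label{hit}
P\big[\bG\bb\in K\text{ for some }\|\bb\|=1\big]\le2P\big[\dist(\bQ,K)<\|\bH\|+1\big].
\end{equation}
If $K$ is also convex, then
\begin{equation}
\label{miss}
P\big[\bG\bb\notin K\text{ for all }\|\bb\|\le1\big]\le2P\big[\dist(\bQ,K)>\|\bH\|-1\big].
\end{equation}
\end{lemma}

The second ingredient is the population version of minimizing the objective over that ball. Write $\btheta=(\bomega,w,v)\in\R^{\ell+2}$, let $\be$ be the unit vector of the coordinate $v$, and for $h\in\R$ define the random function
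\[
R(\btheta,h):=g(wZ_0+vQ+h,\bomega,T,\Delta)-\Delta\,\bpsi(T)'\bomega+\frac\eta2(v^2+w^2)+\frac\alpha2\|\bomega\|^2 .
\]
It is the sum of $\sum_k\Psi_k(T)\rme^{\omega_k+wZ_0+vQ+h}$, a linear function and the penalty. Hence $R-\frac\mu2\|\btheta\|^2$ is jointly convex in $(\btheta,h)$, where $\mu:=\min\{\eta,\alpha\}$. Let $L^2$ be the space of square integrable functions of $(Z_0,T,\Delta,Q)$, with norm $\|\cdot\|_2$. For $h\in L^2$ put $J(\btheta,h):=\E[R(\btheta,h)]\in(-\infty,\infty]$, and let
\begin{equation}
\label{program}
m:=\inf\big\{J(\btheta,h):\ \|h\|_2\le v\sqrt\zeta\big\}.
\end{equation}

\begin{proposition}[THE LIMITING PROGRAM]
\label{prop:limit}
The infimum \eqref{program} is finite and is attained at a point $(\btheta_\star,h_\star)$. The function $J(\cdot,h_\star)$ is finite and continuous. Set
\[
U:=\partial_hR(\btheta_\star,h_\star),\qquad \bS:=\nabla_{\btheta}R(\btheta_\star,h_\star),\qquad \phi_\star:=\|U\|_2,\qquad\tau_\star:=v_\star\sqrt\zeta .
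\]
Then $\phi_\star,\tau_\star\in(0,\infty)$, the vector $\bS$ is integrable, and
\begin{equation}
\label{kkt}
h_\star=-\frac{\tau_\star}{\phi_\star}\,U,\qquad\E[\bS]=\phi_\star\sqrt\zeta\;\be .
\end{equation}
\end{proposition}

Put $A:=R(\btheta_\star,h_\star)-Uh_\star$, so that $\E[A]=m+\phi_\star v_\star\sqrt\zeta$. Convexity gives the tangent inequality
\begin{equation}
\label{tangent}
R(\btheta,h)\ge A+\bS'(\btheta-\btheta_\star)+Uh+\frac\mu2\|\btheta-\btheta_\star\|^2\qquad\text{for all }\btheta\in\R^{\ell+2},\ h\in\R .
\end{equation}
We show that the left side of \eqref{main} tends to $m$ and that the right side equals $m$.

\subsection{The optimal value tends to $m$}

Rotate the coordinates so that $\bbeta_0$ points along the first axis, and let $d=p-1$. The first column of the design is $(Z_{0,i})_{i\le n}$. The other columns form a standard Gaussian matrix $\bG$, independent of $\mathcal D:=(Z_{0,i},T_i,\Delta_i)_{i\le n}$. Draw $\bQ$ and $\bH$ independently of these. A subscript $i$ means evaluation at $(Z_{0,i},T_i,\Delta_i,Q_i)$, and $\E_n$ is the average over these $n$ i.i.d.\ points. Note that $\|\bH\|/\sqrt n\toP\sqrt\zeta$. For $\bx\in\R^n$ define
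\[
F_n(\btheta,\bx):=\frac1n\sum_{i=1}^nR_i\big(\btheta,\,v(x_i-Q_i)\big).
\]
The $Q_i$ cancel in this expression, so $F_n$ is determined by $\mathcal D$. We may therefore apply Lemma \ref{lem:hit}, conditionally on $\mathcal D$, to sets defined through $F_n$. Comparing with \eqref{objective},
\begin{equation}
\label{link}
\mathfrak L_n\big(\bomega,(w,v\bb)\big)\le F_n(\btheta,\bG\bb)\quad\text{if }\|\bb\|\le1,\qquad\text{with equality if }\|\bb\|=1 .
\end{equation}
Fix $\epsilon>0$. ``With high probability'' means with probability tending to one.

\paragraph{Upper bound.}
By continuity, choose $\btheta=(\bomega_\star,w_\star,v)$ with $v>v_\star$ and $J(\btheta,h_\star)<m+\epsilon$. The set $K:=\{\bx:F_n(\btheta,\bx)<m+\epsilon\}$ is open and convex. At the point $x_i=Q_i+h_{\star,i}/v$, the law of large numbers gives
\[
F_n(\btheta,\bx)\toP J(\btheta,h_\star)<m+\epsilon,\qquad
\frac{\|\bx-\bQ\|}{\sqrt n}\toP\frac{v_\star}{v}\sqrt\zeta<\sqrt\zeta .
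\]
So $\dist(\bQ,K)\le\|\bH\|-1$ with high probability. By \eqref{miss} and \eqref{link}, with high probability,
\begin{equation}
\label{upper}
\min\mathfrak L_n<m+\epsilon .
\end{equation}

\paragraph{Lower bound.}
Now take the open set
\[
K:=\Big\{\bx:\ F_n(\btheta,\bx)<m-\epsilon+\frac\mu4\|\btheta-\btheta_\star\|^2\ \text{ for some }\btheta\text{ with }v\ge0\Big\}.
\]
Suppose that $v\ge0$ and $\|\bx-\bQ\|\le\|\bH\|+1$. By the Cauchy--Schwarz inequality,
\[
\frac1n\sum_{i=1}^nU_i\,v(x_i-Q_i)\ge-v\,s_n,\qquad\text{where } s_n:=\frac{\|\bH\|+1}{\sqrt n}\,\E_n[U^2]^{1/2}\toP\phi_\star\sqrt\zeta .
\]
Put $a_n:=\E_n[A]-v_\star s_n$ and $\bc_n:=\E_n[\bS]-s_n\be$. Averaging \eqref{tangent} and completing a square,
\[
F_n(\btheta,\bx)\ge a_n+\bc_n'(\btheta-\btheta_\star)+\frac\mu2\|\btheta-\btheta_\star\|^2
\ge a_n-\frac{\|\bc_n\|^2}{\mu}+\frac\mu4\|\btheta-\btheta_\star\|^2 .
\]
Neither $a_n$ nor $\bc_n$ depends on $(\btheta,\bx)$, and the law of large numbers gives $a_n\toP m$ and $\bc_n\toP\bm0$. So $\dist(\bQ,K)\ge\|\bH\|+1$ with high probability. By \eqref{hit} and \eqref{link}, with high probability,
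\begin{equation}
\label{lower}
\mathfrak L_n\big(\bomega,(w,v\bb)\big)\ge m-\epsilon+\frac\mu4\|\btheta-\btheta_\star\|^2\qquad\text{for all }\btheta\text{ with }v\ge0\text{ and all }\|\bb\|=1 .
\end{equation}
Every $\bbeta$ can be written as $(w,v\bb)$ in this way. Thus \eqref{upper} and \eqref{lower} give $\min\mathfrak L_n\toP m$.

\subsection{The saddle value equals $m$}

By the definition of the Moreau envelope,
\begin{equation}
\label{Lform}
\mathcal L(\btheta,\phi,\tau)=\E\Big[\inf_{h\in\R}\Big\{R(\btheta,h)+\frac{\phi}{2\tau}h^2\Big\}\Big]+\phi\Big(\frac\tau2-v\sqrt\zeta\Big).
\end{equation}
The expectation exists in $[-\infty,\infty)$ because $R(\btheta,0)$ is integrable. Inserting $h=h_\star$ and using $\|h_\star\|_2=\tau_\star=v_\star\sqrt\zeta$, we get
\begin{equation}
\label{saddle1}
\mathcal L(\btheta_\star,\phi,\tau_\star)\le m\qquad\text{for all }\phi\ge0 .
\end{equation}
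For the other direction take $\phi=\phi_\star$ and insert \eqref{tangent} in \eqref{Lform}. We have
\[
\E\big[A+\bS'(\btheta-\btheta_\star)\big]=m+\phi_\star v\sqrt\zeta,\qquad
\E\Big[\inf_h\Big\{Uh+\frac{\phi_\star}{2\tau}h^2\Big\}\Big]=-\frac{\tau\,\E[U^2]}{2\phi_\star}=-\frac{\phi_\star\tau}{2},
\]
and therefore
\begin{equation}
\label{saddle2}
\mathcal L(\btheta,\phi_\star,\tau)\ge m+\frac\mu2\|\btheta-\btheta_\star\|^2\qquad\text{for all }\btheta\text{ and all }\tau>0 .
\end{equation}
By \eqref{saddle2}, $\sup_\phi\inf_\tau\mathcal L\ge m$ at every $\btheta$. By \eqref{saddle1}, equality holds at $\btheta_\star$, where the supremum is attained at $\phi_\star$. This proves Theorem \ref{thm:main}. \qed

\section{CONCLUSION}
\label{sec:conclusion}

The limit of the optimal value, the limit of the estimator and the saddle point property all come from the single inequality \eqref{tangent} and its point of contact. The exponential growth of the loss causes no difficulty, because Lemma \ref{lem:hit} sees only sublevel sets and the law of large numbers is applied only to a fixed finite list of variables. The argument does rely on Gaussian covariates and on the rotational invariance of the ridge penalty. Like \cite{Massa}, it keeps the number of knots fixed, and so does not cover the semi-parametric Cox model.

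\appendix

\section{THE ELLIPSOID AND THE BALL}
\label{app:hit}

We use the Gaussian interpolation formula, which is an integration by parts \cite[Section 7.2]{Vershynin}. Let $\bV_0,\bV_1$ be independent centred Gaussian vectors with covariances $\Sigma_0,\Sigma_1$, and let $\bV_t:=\sqrt t\,\bV_1+\sqrt{1-t}\,\bV_0$. If $f$ has bounded continuous derivatives up to order two, then for $0<t<1$,
\begin{equation}
\label{interp}
\frac{\rmd}{\rmd t}\E[f(\bV_t)]=\frac12\,\E\Big[\operatorname{tr}\big((\Sigma_1-\Sigma_0)\nabla^2f(\bV_t)\big)\Big].
\end{equation}

\begin{lemma}[GAUSSIAN COMPARISON]
\label{lem:comp}
For countably many unit vectors $\bb_j\in\R^d$ and $1$-Lipschitz functions $N_j:\R^n\to\R$,
\[
P\big[\exists j:\ N_j(\bG\bb_j)<0\big]\le2P\big[\exists j:\ N_j(\bQ)+\bH'\bb_j<0\big].
\]
\end{lemma}

\begin{proof}
By monotone convergence we may take the family finite. With an independent $\gamma\sim\mathcal N(0,1)$, let $\bV_1:=(\bG\bb_j,\gamma)_j$ and $\bV_0:=(\bQ,\bH'\bb_j)_j$. The $(j,k)$ block of $\Sigma_1-\Sigma_0$ is $(1-\bb_j'\bb_k)\diag(-\bm I_n,1)$, which is zero for $j=k$.

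Let $\chi:\R\to[0,1]$ be smooth and nondecreasing, with compactly supported derivative $\dot\chi$. Put $f\big((\by_j,s_j)_j\big):=\prod_j\chi_j$, where $\chi_j:=\chi(N_j(\by_j)+s_j)$. If the $N_j$ are smooth with bounded second derivatives, then \eqref{interp} gives
\[
\frac{\rmd}{\rmd t}\E[f(\bV_t)]=\sum_{j<k}(1-\bb_j'\bb_k)\,\E\Big[\big(1-(\nabla N_j)'\nabla N_k\big)\,\dot\chi_j\dot\chi_k\prod_{l\ne j,k}\chi_l\Big]\ge0,
\]
since every factor is nonnegative. Hence $\E[f(\bV_1)]\ge\E[f(\bV_0)]$. This extends to all $1$-Lipschitz $N_j$ by mollification. Letting $\chi$ tend pointwise to the indicator of $[0,\infty)$ and taking complements,
\[
P\big[\exists j:\ N_j(\bG\bb_j)+\gamma<0\big]\le P\big[\exists j:\ N_j(\bQ)+\bH'\bb_j<0\big].
\]
Finally, the event $\gamma\le0$ has probability $1/2$ and is independent of $\bG$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hit}]
Both claims are trivial for empty $K$. For \eqref{hit}, apply Lemma \ref{lem:comp} with $(\bb_j)$ dense in the unit sphere and $N_j:=\dist(\cdot,K)-1$, and use $\bH'\bb_j\ge-\|\bH\|$.

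For \eqref{miss}, let $(\bu_j,c_j)$ be a countable dense family in
\[
\mathcal U:=\{(\bu,c):\ \|\bu\|=1,\ \bu'\bx\ge c\text{ for all }\bx\in K\}.
\]
If the ellipsoid misses $K$, a hyperplane separates these two convex sets. Since $\max_{\|\bb\|\le1}\bu'\bG\bb=\|\bG'\bu\|$, this means that $(\bu,\|\bG'\bu\|)\in\mathcal U$ for some $\bu$. By density, $\|\bG'\bu_j\|-c_j-1<0$ for some $j$. Apply Lemma \ref{lem:comp} to $\bG'$, which exchanges the roles of $\bQ$ and $\bH$, with $N_j:=\|\cdot\|-c_j-1$. It bounds the left side of \eqref{miss} by
\[
2P\big[\exists j:\ \|\bH\|-1<c_j-\bu_j'\bQ\big].
\]
It remains to note that $c_j-\bu_j'\bQ\le\bu_j'(\bx-\bQ)\le\|\bx-\bQ\|$ for every $\bx\in K$.
\end{proof}

\section{THE LIMITING PROGRAM}
\label{app:limit}

We use the following standard fact \cite[Chapter 11]{BC}. A lower semicontinuous convex function from a Hilbert space to $(-\infty,\infty]$ attains its infimum on a closed convex set, provided that its restriction to the set is somewhere finite and has bounded sublevel sets.

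\begin{proof}[Proof of Proposition \ref{prop:limit}]
\emph{A minimizer and a multiplier.} The function $J$ is convex on $\R^{\ell+2}\times L^2$. It is lower semicontinuous, by Fatou's lemma for the exponential term, and it is finite when $h=0$. Dropping the exponential term gives
\begin{equation}
\label{coercive}
J(\btheta,h)\ge\frac\mu2\|\btheta\|^2-2\|\btheta\|-\|h\|_2 .
\end{equation}
Let $\Gamma(\btheta,h):=\|h\|_2-v\sqrt\zeta$. On the closed convex set $\{\Gamma\le s\}$ we have $\|h\|_2\le s+\sqrt\zeta\,\|\btheta\|$, so $J$ has bounded sublevel sets there. Thus $m(s):=\min\{J:\Gamma\le s\}$ is finite and attained for every $s\in\R$. Let $(\btheta_\star,h_\star)$ attain $m(0)=m$.

The function $m(\cdot)$ is convex and nonincreasing, so $m(s)\ge m-\phi s$ for some $\phi\ge0$ and all $s$. Taking $s=\Gamma(\btheta,h)$ gives $J+\phi\Gamma\ge m$ everywhere. Consequently $\phi\,\Gamma(\btheta_\star,h_\star)=0$, and $(\btheta_\star,h_\star)$ minimizes $J+\phi\Gamma$ without constraint.

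\emph{Varying $h$.} Put $\hat\xi:=w_\star Z_0+v_\star Q+h_\star$. Then $U+\Delta=\Lambda(T|\bomega_\star)\rme^{\hat\xi}$, which is integrable because $m<\infty$. For bounded $q\in L^2$, the function $t\mapsto J(\btheta_\star,h_\star+tq)$ therefore has derivative $\E[Uq]$ at zero, while $\Gamma$ changes by at most $|t|\,\|q\|_2$. Minimality gives $|\E[Uq]|\le\phi\|q\|_2$. Taking $q=U\,\bm1[|U|\le M]$ and $M\to\infty$, we obtain $\|U\|_2\le\phi$.

\emph{Varying $\btheta$.} For $\btheta$ in a bounded set, the exponential term of $R(\btheta,h_\star)$ and its gradient are bounded by $M(U+\Delta)\rme^{M(|Z_0|+|Q|)}$ for some constant $M$. This is integrable, since $U\in L^2$. So $J(\cdot,h_\star)$ is finite and may be differentiated under the expectation. Minimality gives $\E[\bS]=\phi\sqrt\zeta\,\be$, that is,
\begin{equation}
\label{stationary}
\begin{gathered}
\E[UZ_0]+\eta w_\star=0,\qquad \E[UQ]+\eta v_\star=\phi\sqrt\zeta,\\
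\rme^{\omega_{\star,k}}\,\E[\rme^{\hat\xi}\Psi_k(T)]+\alpha\,\omega_{\star,k}=\E[\Delta\psi_k(T)],\qquad k=1,\dots,\ell .
\end{gathered}
\end{equation}

\emph{Positivity.} Suppose that $\phi=0$. Then $U=0$, so \eqref{stationary} gives $w_\star=v_\star=0$, and the constraint gives $h_\star=0$. Hence $\Lambda(T|\bomega_\star)=\Delta$ almost surely. On the event $T>t_1$ the left side is positive, so there $\Delta=1$, $Y\in(t_1,t_{\ell+1})$ and $\Lambda(Y|\bomega_\star)=1$. As $\Lambda(\cdot|\bomega_\star)$ is strictly increasing on that interval, $Y$ has an atom. This is impossible because $Y$ has a density, so $\phi>0$. If $v_\star=0$, then $h_\star=0$ and $U$ is independent of $Q$, so \eqref{stationary} gives $\phi=0$. Hence $v_\star>0$ too.

Since $\phi>0$, the constraint is active: $\|h_\star\|_2=\tau_\star>0$. The norm is then differentiable at $h_\star$, and varying $h$ again gives $\E[Uq]+\phi\,\E[h_\star q]/\tau_\star=0$ for all bounded $q$. So $U=-\phi h_\star/\tau_\star$. In particular $\phi=\|U\|_2=\phi_\star$, and \eqref{kkt} follows.
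\end{proof}

\section{THE MINIMIZER AND THE REPLICA SYMMETRIC EQUATIONS}
\label{app:rs}

\begin{proof}[Proof of Theorem \ref{thm:rs}]
\emph{Convergence.} Evaluate \eqref{lower} at the estimator and compare with \eqref{upper}. With high probability, $\|(\hat\bomega_n,\hat w_n,\hat v_n)-\btheta_\star\|^2\le8\epsilon/\mu$. This proves \eqref{conv}.

\emph{The equations.} By \eqref{saddle1} and \eqref{saddle2}, $(\btheta_\star,\phi_\star,\tau_\star)$ is a saddle point. With $\kappa=\tau_\star/\phi_\star$ and $\hat\xi$ as in Appendix \ref{app:limit}, the first identity in \eqref{kkt} reads
\begin{equation}
\label{proxeq}
\hat\xi+\kappa U=w_\star Z_0+v_\star Q,\qquad U=\Lambda(T|\bomega_\star)\rme^{\hat\xi}-\Delta .
\end{equation}
This is the first order condition for the proximal point in \eqref{xi}. Equations \eqref{rs1} restate $\|h_\star\|_2=\tau_\star=v_\star\sqrt\zeta$. To get \eqref{rs2}, multiply \eqref{proxeq} by $Z_0$ and by $Q$, take expectations, and use \eqref{stationary} together with $\kappa\phi_\star\sqrt\zeta=\zeta v_\star$. For $b\ge0$, the solution of $y+b\rme^y=a$ is $y=a-W_0(b\rme^a)$. Applied to \eqref{proxeq} and to the last line of \eqref{stationary}, this gives \eqref{xi} and \eqref{rs3}.

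\emph{Uniqueness.} Any saddle point $(\btheta,\phi,\tau)$ satisfies $\mathcal L(\btheta,\phi_\star,\tau)\le\mathcal L(\btheta_\star,\phi,\tau_\star)$. So $\btheta=\btheta_\star$, and \eqref{saddle1} and \eqref{saddle2} are equalities. Equality in \eqref{saddle1} means that $h_\star$ attains the infimum in \eqref{Lform} almost surely. Hence $U+\phi h_\star/\tau_\star=0$, and $\phi=\phi_\star$. Equality in \eqref{saddle2} means that \eqref{tangent} is almost surely an equality at $(\btheta_\star,-\tau U/\phi_\star)$. On the event $U\ne0$ we have $T>t_1$, so $R$ is strictly convex in $h$. There $-\tau U/\phi_\star=h_\star$, and $\tau=\tau_\star$.
\end{proof}

\begin{remark}[Varying signal strength]
\label{rem:uniform}
If $\|\bbeta_0\|$ depends on $n$, so do $\mathcal L$, $m$ and $\btheta_\star$. The differences between the two sides of \eqref{main} and of \eqref{conv} still tend to zero in probability, because the proof is uniform in the law of $(Z_0,T,\Delta)$. Indeed, $m\le J(\bm0,0)\le t_{\ell+1}$ and \eqref{coercive} bound $\|\btheta_\star\|$. By \eqref{proxeq}, $U$ is nondecreasing in $Q$, so $\E[UQ]\ge0$, and \eqref{stationary} gives $\kappa\le\zeta/\eta$. As $U\ge-1$, it follows that $h_\star=-\kappa U\le\zeta/\eta$. Hence $U$, $h_\star$, $A$, and also $R(\btheta,h_\star)$ and its gradient for $\|\btheta-\btheta_\star\|\le1$, are bounded in norm by $M\rme^{M(|Z_0|+|Q|)}$, where $M$ depends only on $\eta$, $\alpha$, $\zeta$ and the knots. The increment $v-v_\star$ in the upper bound can therefore be chosen independently of $n$, and Chebyshev's inequality replaces the law of large numbers.
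\end{remark}

\end{document}
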